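# The oracle property of nonconcave penalized vector autoregression holds in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu (2020) proved that the SCAD or MCP estimator of a sparse Gaussian vector autoregression (VAR) is asymptotically normal in any fixed number of directions. We prove that the entire estimator is. Suppose there are $N$ observations and $s$ nonzero coefficients, with at most $k$ in any one equation. Then the squared Hellinger distance between the law of the estimator and its Gaussian oracle law is at most $Cks/N$, where $C$ depends only on the lag order and the stability of the process. The bound has no logarithmic factor and does not involve the number of series. It needs no incoherence condition and only a minimum signal of the usual order for support recovery. For $2\le k\le\sqrt s$, no estimator attains a smaller order, even if the support and the innovation covariance are known.

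**MSC 2020 subject classifications:** Primary 62M10, 62J07; secondary 62E17, 60H07.

**Keywords and phrases:** Vector autoregression, nonconcave penalty, oracle property, Hellinger distance, minimax lower bound.

## 1. Introduction

Nonconcave penalties such as SCAD [9] and MCP [25] are valued for their oracle property. The penalized estimator finds the zero coefficients, and its other coordinates have the Gaussian limit of least squares on the true model. When the true model grows with the sample size, the second statement is traditionally made for a fixed number of linear combinations [11].

For high dimensional VAR models, Basu and Michailidis [2] expressed the error of the Lasso through spectral measures of stability, and Kock and Callot [15] obtained oracle results for the adaptive Lasso. The closest work to ours is Zhu [28]. Its main result, Theorem 3, states that a local minimizer $\widehat\beta$ of the nonconcave criterion vanishes off the true support $\mathcal S$ with probability tending to one, and that
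$$\sqrt N A_N\Sigma_{\mathcal S}^{-1/2}(\widehat\beta_{\mathcal S}-\beta_{\mathcal S})\to_d N(0,G)\tag{1.1}$$
whenever $A_N$ has a fixed number of rows and $A_NA_N^\top\to G$. Debiasing methods [8, 16, 27] dispense with a minimum signal and give intervals and tests for single coefficients or groups of them. Recent papers treat folded concave penalties with cointegrated regressors [6] and error bounds for the broken adaptive ridge estimator [7]. We know of no result for penalized VAR estimation that approximates the joint law of a growing number of coefficients over all events.

The joint law matters because many quantities of interest depend nonlinearly on all coefficients. Examples are the spectral radius of the fitted transition matrix, the operator norm of its error, and rankings of estimated edges. General Gaussian approximations are expensive here. Even for independent sums and convex sets, the bound of [3] requires $s=o(N^{2/7})$. Sharp results in total variation are known for Wishart matrices [5, 14] and for subsets of their entries [4]. Those results concern independent isotropic data and do not involve inverting a sample Gram matrix.

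This article makes three contributions.

(a) We replace (1.1) by the finite sample bound $Cks/N$ on the squared Hellinger distance for the whole vector. For SCAD and MCP with bounded stability measures, the assumptions of [28] imply that this bound tends to zero.

(b) We show that $ks/N$ is the minimax order over all estimators when $2\le k\le\sqrt s$. In this range, the oracle property in total variation is uniformly attainable if and only if $ks=o(N)$.

(c) We give conditions under which the Gaussian law can be estimated consistently in the same distance.

The upper bound uses Gaussian integration by parts. Information distances were controlled by Malliavin calculus in [12, 19, 20], and localized integration by parts was developed in [1]. What we add is a version whose constant does not depend on the dimension. The lower bound was suggested by the classical principle that first order efficiency determines the second order behaviour of an estimator [22]. Our selection step adapts known arguments [10, 17, 26] and is included for completeness.

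Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the two appendices.

## 2. Nonconcave penalization in vector autoregression

### 2.1. Model and notations

We observe $X_{1-d},\dots,X_N$ from the stable, stationary, $p$-dimensional process
$$X_t=A_1X_{t-1}+\dots+A_dX_{t-d}+\varepsilon_t,\tag{2.1}$$
where the $\varepsilon_t$ are independent $N(0,\Sigma_e)$ and $\Sigma_e=(\sigma_{ii'})$. Put $x_t=(X_{t-1}^\top,\dots,X_{t-d}^\top)^\top$, $\Gamma=\operatorname{cov}(x_t)$ and $\widehat\Gamma=N^{-1}\sum_{t=1}^Nx_tx_t^\top$. Equation $i$ reads $X_{ti}=x_t^\top\beta_i+\varepsilon_{ti}$. We stack the $\beta_i$ into $\beta\in\mathbb R^q$, where $q=dp^2$.

Let $S_i$ be the support of $\beta_i$, let $k_i$ be its size, and let $\mathcal S=\{(i,j):j\in S_i\}$. Write
$$k=\max_ik_i,\qquad s=\sum_ik_i,\qquad \beta_{\min}=\min_{(i,j)\in\mathcal S}|\beta_{ij}|,\qquad \ell=\log(dpN).$$
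We assume $s\ge1$ and $N\ge3$. The criterion of [28] is, up to a constant, the sum over $i$ of
$$Q_i(b)+\sum_jp_\lambda(|b_j|),\qquad Q_i(b)=\frac1{2N}\sum_{t=1}^N(X_{ti}-x_t^\top b)^2.\tag{2.2}$$
We use the local linear approximation [29]. Starting from $b^{(0)}=0$, it computes
$$b^{(m+1)}\in\arg\min_b\Big\{Q_i(b)+\sum_jp_\lambda'(|b^{(m)}_j|)\,|b_j|\Big\}.\tag{2.3}$$
The oracle estimator $\widehat\beta^{\,o}$ minimizes each $Q_i$ over vectors supported on $S_i$.

Let $M^{(T)}$ denote the principal submatrix of $M$ indexed by $T$, and define
$$\Phi=(I_p\otimes\Gamma)^{(\mathcal S)},\qquad\Lambda=(\Sigma_e\otimes\Gamma)^{(\mathcal S)},\qquad\Sigma_{\mathcal S}=\Phi^{-1}\Lambda\Phi^{-1}.$$
This $\Sigma_{\mathcal S}$ is the matrix in (1.1). The *oracle law* $\mathbb G$ is the law on $\mathbb R^q$ under which the coordinates in $\mathcal S$ are $N(0,\Sigma_{\mathcal S})$ and the others are zero.

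**Notation.** We abbreviate $\Gamma_i=\Gamma^{(S_i)}$ and $\widehat\Gamma_i=\widehat\Gamma^{(S_i)}$. For a vector, matrix or higher order array, $|\cdot|$ is the square root of the sum of squared entries. The operator norm is $\|\cdot\|$. The arrays of first and second derivatives of a map $R$ are $DR$ and $D^2R$.

The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. Recall that $H^2/2\le\mathrm{TV}\le H$, that $H^2$ is subadditive over products, and that measurable maps do not increase $H$.

### 2.2. Measure of stability

As in [2, 28], dependence is measured through the spectral density $f_X$ of the process.

**(C1)** (Stability) For some $K\ge\max(2,d)$, all eigenvalues of $2\pi f_X(\theta)$ lie in $[K^{-1},K]$ for all $\theta$.

Throughout, $c$ denotes a positive absolute constant and $C$ a constant bounded by a fixed power of $K$. Both may change from line to line. The finite sample bounds therefore allow $K$ to grow with $N$. We do not optimize the power.

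By Proposition 2.3 of [2], the covariance matrix of any finite collection of distinct $X_t$ has eigenvalues in $[K^{-1},K]$. The same is then true of $\Gamma$ and of the Schur complement $\Sigma_e$. Hence $\Phi$, $\Lambda$ and $\Sigma_{\mathcal S}$ have eigenvalues in $[C^{-1},C]$. Each $X_u$ occurs in at most $d$ of the $x_t$, and $\beta_i^\top\Gamma\beta_i\le\operatorname{var}(X_{ti})\le K$. It follows that
$$\big\|\operatorname{cov}\{(x_1^\top,\dots,x_N^\top)^\top\}\big\|\le K^2,\qquad k\beta_{\min}^2\le K^2.\tag{2.4}$$

## 3. Theoretical properties

### 3.1. Local optimality

We first identify the penalized estimator. In (C3), $C_1$ is a sufficiently large fixed power of $K$.

**(C2)** (Penalty) We have $p_\lambda(0)=0$. The derivative $p_\lambda'$ is continuous and nonincreasing on $[0,\infty)$, with $p_\lambda'(0)=\lambda$ and $p_\lambda'(t)=0$ for $t\ge a\lambda$.

**(C3)** (Minimum Signal) $C_1\sqrt{\ell/N}\le\lambda\le\beta_{\min}/(a+2)$.

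**(C4)** (Penalty Concavity) The function $p_\lambda'$ is Lipschitz with constant $1/(4K)$.

SCAD and MCP satisfy (C2), and they satisfy (C4) when $a\ge4K+1$. Condition (C4) is needed only to analyse the algorithm. We define $\widehat\beta$ as the result of $\lceil\log_2(8KN)\rceil$ iterations of (2.3) in each equation.

**Proposition 1** (Local Minimizer). *Assume (C1)–(C3) and $k^2\le N$. With probability at least $1-1/N$, the oracle estimator has support $\mathcal S$ and is a strict local minimizer of (2.2) in every equation. If (C4) also holds, then $\widehat\beta=\widehat\beta^{\,o}$ on the same event.*

Appendix A.2 contains the proof.

### 3.2. Deviation bounds

The error of $\widehat\beta^{\,o}$ is a vector of Gaussian quadratic forms plus a remainder. The next proposition applies to any vector of this kind.

**Proposition 2.** *Let $\xi\sim N(0,I_n)$. Let $B_1,\dots,B_s$ be strictly lower triangular $n\times n$ matrices with $\operatorname{tr}(B_u^\top B_v)=\mathbf 1(u=v)$ and $\sum_u\|B_u\|^2\le1$. Put*
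$$M_u=\xi^\top B_u\xi,\qquad(\Delta_1)_{uv}=\xi^\top B_u^\top B_v\xi-\mathbf 1(u=v),\qquad(\Delta_2)_{uv}=\xi^\top B_uB_v\xi.$$
*For a smooth map $R:\mathbb R^n\to\mathbb R^s$, evaluated at $\xi$, define*
$$\mathcal D=E\big(|\Delta_1|^2+|\Delta_2|^2+|R|^2+|DR|^2+|D^2R|^2\big).$$
*Then $H^2\{\mathrm{Law}(M+R),N(0,I_s)\}\le c\,\mathcal D$, where $c$ depends on neither $n$ nor $s$.*

This is proved in Appendix A.3. To apply it, let $\xi$ consist of the blocks
$$\Gamma^{-1/2}x_1,\ \ \Sigma_e^{-1/2}\varepsilon_1,\ \dots,\ \Sigma_e^{-1/2}\varepsilon_N$$
in this order. Define matrices $L_j$ and $E_i$ by $L_j\xi=(x_{tj})_{t=1}^N$ and $E_i\xi=(\varepsilon_{ti})_{t=1}^N$. For $u=(i,j)\in\mathcal S$, set
$$\bar B_u=N^{-1/2}E_i^\top L_j,\qquad B_u=\sum_{v\in\mathcal S}(\Lambda^{-1/2})_{uv}\bar B_v.\tag{3.1}$$
Then $\xi^\top\bar B_u\xi=N^{-1/2}\sum_tx_{tj}\varepsilon_{ti}$, so $M$ is the standardized least squares score.

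**Proposition 3.** *Assume (C1). There is a constant $C$ such that the following holds when $ks\le N/C$. The matrices $B_u$ in (3.1) satisfy the hypotheses of Proposition 2, and there is a smooth $R$ with*
$$P\big\{\sqrt N\Lambda^{-1/2}\Phi(\widehat\beta^{\,o}_{\mathcal S}-\beta_{\mathcal S})\ne M+R\big\}\le\frac{Cks}N,\qquad\mathcal D\le\frac{Cks}N.$$

See Appendix A.4 for the proof. The triangular choice in (3.1) follows the direction of time. It is what allows a regressor to appear in arbitrarily many equations.

### 3.3. Oracle property

**Theorem 1** (Oracle Property in Hellinger Distance).

*(a) Under (C1), $H^2[\mathrm{Law}\{\sqrt N(\widehat\beta^{\,o}-\beta)\},\mathbb G]\le Cks/N$.*

*(b) Under (C1)–(C4), $H^2[\mathrm{Law}\{\sqrt N(\widehat\beta-\beta)\},\mathbb G]\le Cks/N$. In particular,*
$$\sup_{B\subset\mathbb R^q\ \mathrm{Borel}}\big|P\{\sqrt N(\widehat\beta-\beta)\in B\}-\mathbb G(B)\big|\le C\sqrt{ks/N}.\tag{3.2}$$

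The proof is in Appendix B.1. When the right side of (3.2) tends to zero, both sparsity and (1.1) follow. The matrix $A_N$ may now have any number of rows. More generally, the law of any measurable function of $\widehat\beta$ may be computed as if $\sqrt N(\widehat\beta-\beta)$ had law $\mathbb G$, with error at most $C\sqrt{ks/N}$. No linearization of the function is needed.

**Remark 1.** Fix $K$ and use SCAD or MCP. Condition (C6) of [28] requires
$$\beta_{\min}\gg\lambda\gg\max\{\sqrt{s/N},\sqrt{\ell/N}\}.$$
This implies our (C3). By (2.4), it also implies $ks=o(N)$. The local minimizer in [28] lies in the flat part of the penalty on $\mathcal S$, so it equals $\widehat\beta^{\,o}$ with probability tending to one. Part (a) therefore upgrades Theorem 3 of [28] to total variation, for the same estimator and every fixed $a$.

Our conditions also cover more models. We do not need $\beta_{\min}\gg\sqrt{s/N}$, nor Condition (C3) of [28] on the correlation between relevant and irrelevant regressors.

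**Remark 2.** The proof of (a) works for any fixed set $\mathcal S$ containing the support. For an unrestricted VAR with fixed $K$, it shows that least squares is Gaussian in total variation when $p^3=o(N)$. This is also the threshold for Wishart matrices [5, 14]. At the other extreme, $s=o(N)$ suffices when $k$ is bounded.

Least squares is biased under feedback [18], so one might hope that a corrected estimator would be closer to $\mathbb G$. The next theorem rules this out.

**Theorem 2** (Optimality). *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $k,s$ be integers with $2\le k\le\sqrt s$. There is a family $\mathcal P$ of VAR(2) models such that:*

- *all models have $\Sigma_e=I_p$, the same dimension $p\le N^2$, and the same support, which has size at most $s$ and at most $k$ elements per equation;*
- *all models satisfy (C1) with $K=441$, and $\beta_{\min}\ge N^{-1/6}/2$;*
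- *every estimator $\widetilde\beta$, possibly randomized, satisfies*
$$\sup_{\mathcal P}H^2\big[\mathrm{Law}\{\sqrt N(\widetilde\beta-\beta)\},\mathbb G\big]\ge c\min(1,ks/N).$$

Appendix B.2 gives the proof. For large $N$, these models satisfy (C3) with $\lambda=C_1\sqrt{\ell/N}$ and $a=4K+1$. Theorems 1 and 2 therefore match up to a constant factor. Since $\mathrm{TV}\ge H^2/2$, uniform convergence in total variation requires $ks=o(N)$.

Finally we estimate $\mathbb G$. Let $\widehat\Sigma_e=(\widehat\sigma_{ii'})$ be the average of the outer products of the residuals of $\widehat\beta$. Define $\widehat{\mathbb G}$ as $\mathbb G$, with $(\mathcal S,\Gamma,\Sigma_e)$ replaced by $(\operatorname{supp}\widehat\beta,\widehat\Gamma,\widehat\Sigma_e)$. Let $r_j$ be the number of $i$ with $j\in S_i$, and let $r=\max_jr_j$.

**Theorem 3.** *Assume (C1)–(C4) with $K$ fixed, and let $(k+r)s=o(N)$. Then*
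$$H^2\big[\mathrm{Law}\{\sqrt N(\widehat\beta-\beta)\},\widehat{\mathbb G}\big]=O_p\{(k+r)s/N\}.$$

This is proved in Appendix B.3. The distribution of any prespecified function of the estimation error can thus be simulated from $\widehat{\mathbb G}$. Theorem 4 of [28] treats fixed-dimensional projections of the same covariance estimator under $p=o(N)$. Theorem 3 drops that condition but restricts $r$, so the two sets of assumptions are not nested.

## 4. Conclusion

The nonconcave penalized VAR estimator is jointly Gaussian, up to a squared Hellinger error of order $ks/N$. For $2\le k\le\sqrt s$, this order cannot be improved by any estimator.

Three limitations remain. First, for $k>\sqrt s$ we do not know whether another estimator does better. Second, Theorem 2 concerns the whole vector and the covariance $\Sigma_{\mathcal S}$, and does not exclude weaker Gaussian approximations for larger $s$. Third, our proofs use Gaussian innovations, and the best dependence on $K$ is not determined.

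## Appendix A: Proof of the propositions

### A.1. Useful lemmas

We use the following standard facts about $\xi\sim N(0,I_n)$.

**(G1)** For a smooth vector field $w$ with $E(|w|^2+|Dw|^2)<\infty$, put $\delta(w)=\xi^\top w-\operatorname{div}w$. Then $E\delta(w)^2\le E|w|^2+E|Dw|^2$. Moreover, $E(w^\top\nabla\varphi)=E\{\varphi\,\delta(w)\}$ for smooth $\varphi$ with $\varphi,\nabla\varphi\in L^2$ [21, Section 1.3].

**(G2)** (Poincaré inequality) $\operatorname{var}\varphi(\xi)\le E|\nabla\varphi(\xi)|^2$ for $\varphi$ in the Gaussian Sobolev space $W^{1,2}$.

**(G3)** A polynomial $Z$ in $\xi$ of degree at most $m$ satisfies $EZ^4\le9^m(EZ^2)^2$ [13, Chapter 5].

**(G4)** If $Z=\xi^\top Q\xi-\operatorname{tr}Q$, then $EZ^2\le2|Q|^2$ and $E|\nabla Z|^2=|D^2Z|^2=2EZ^2$.

**(G5)** For $m\le n$, the singular values of an $n\times m$ standard Gaussian matrix are within $\sqrt m+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ [24, Corollary 5.35].

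**Lemma 1.** *Assume (C1). Let $y_t=(x_t^\top,\varepsilon_t^\top)^\top$ and $\Xi=N^{-1}\sum_t(y_ty_t^\top-Ey_ty_t^\top)$. Let $U,V$ be deterministic matrices with at most $m$ columns and operator norm at most one. Then, for $z>0$,*
$$P\Big\{\|U^\top\Xi V\|>C\Big(\sqrt{\tfrac{m+z}N}+\tfrac{m+z}N\Big)\Big\}\le2e^{-z}.$$
*If $m\le N$, then $(E\|U^\top\Xi V\|^8)^{1/8}\le C\sqrt{m/N}$.*

*Proof.* Let $u,v$ have norm at most one. By (2.4), $Nu^\top\Xi v$ is a centered quadratic form in $\xi$ whose matrix has rank at most $N$ and operator norm at most $C$. The Hanson–Wright inequality [23] gives $|u^\top\Xi v|\le C(\sqrt{z/N}+z/N)$ with probability at least $1-2e^{-z}$. A union bound over two $1/4$-nets, each of size at most $9^m$, gives the first claim. Integrating the tail gives the second. □

### A.2. Proof of Proposition 1

By (C3) and (2.4), $k\ell/N\le K^2/C_1^2$. Put $g_i=N^{-1}\sum_tx_t\varepsilon_{ti}$. Apply Lemma 1 with $z=4\ell$ for (A.1) and (A.2), and with $z=4k\ell$ for (A.3). With probability at least $1-1/N$, the following hold for all $i$, all $j$, and all sets $T$ of size at most $2k$:
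$$\|(\widehat\Gamma-\Gamma)^{(S_i\cup\{j\})}\|+|g_{i,S_i}|\le C\sqrt{(k+\ell)/N},\tag{A.1}$$
$$\|\Gamma_i^{-1}g_{i,S_i}\|_\infty+|g_{ij}-\Gamma_{j,S_i}\Gamma_i^{-1}g_{i,S_i}|\le C\sqrt{\ell/N},\tag{A.2}$$
$$\|(\widehat\Gamma-\Gamma)^{(T)}\|\le C\sqrt{k\ell/N}\le1/(32K).\tag{A.3}$$
We work on this event. Fix $i$, and write $S=S_i$ and $b^o=\widehat\beta^{\,o}_i$.

**Step 1: The oracle estimator.** The error $e=(b^o-\beta_i)_S$ solves $\widehat\Gamma_ie=g_{i,S}$. Hence $|e|\le C\sqrt{(k+\ell)/N}$, and
$$|e-\Gamma_i^{-1}g_{i,S}|=|\Gamma_i^{-1}(\widehat\Gamma_i-\Gamma_i)e|\le C(k+\ell)/N\le C\sqrt{\ell/N},$$
because $k^2\le N$ and $\ell\le N$. The same bound holds for $|(\widehat\Gamma-\Gamma)_{j,S}\,e|$. Since $\partial_jQ_i(b^o)=\widehat\Gamma_{j,S}\,e-g_{ij}$, (A.2) and (C3) give
$$\|e\|_\infty\le\lambda/2,\qquad\partial_jQ_i(b^o)=0\ \ (j\in S),\qquad|\partial_jQ_i(b^o)|\le\lambda/2\ \ (j\notin S).\tag{A.4}$$
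In particular, $|b^o_j|\ge(a+3/2)\lambda$ on $S$. A sufficiently small perturbation $v\ne0$ of $b^o$ therefore increases (2.2) by at least $v^\top\widehat\Gamma v/2+\lambda\|v_{S^c}\|_1/4>0$. This proves the first assertion.

**Step 2: Restricted curvature.** Suppose $\|v\|_1\le3\sqrt k|v|$. Split $v$ into groups of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the groups sum to at most $|v|+\|v\|_1/\sqrt k\le4|v|$. Applying (A.3) to each pair of groups gives $v^\top\widehat\Gamma v\ge|v|^2/(2K)$.

**Step 3: Contraction.** Put $w_j^{(m)}=p_\lambda'(|b_j^{(m)}|)$ and $w_j^o=p_\lambda'(|b_j^o|)=\lambda\mathbf 1(j\notin S)$. Let $v=b^{(m+1)}-b^o$. We have $\widehat\Gamma v=\nabla Q_i(b^{(m+1)})-\nabla Q_i(b^o)$. The optimality conditions of (2.3) and (A.4) then yield
$$v^\top\widehat\Gamma v+\frac\lambda2\|v_{S^c}\|_1\le\sum_j|w_j^{(m)}-w_j^o|\,|v_j|.\tag{A.5}$$
Suppose $|w^{(m)}-w^o|\le\lambda\sqrt k$, as is the case for $m=0$. Then (A.5) gives $\|v\|_1\le3\sqrt k|v|$. Step 2 gives $|v|\le2K|w^{(m)}-w^o|$, and (C4) gives $|w^{(m+1)}-w^o|\le|w^{(m)}-w^o|/2$. By induction, $|b^{(m)}-b^o|\le\lambda$ once $m\ge\log_2(4K\sqrt k)$.

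For such $m$, we have $w^{(m)}=w^o=0$ on $S$ and $|w_j^{(m)}-w_j^o|\le\lambda/4$ off $S$. Then (A.5) forces $b^{(m+1)}=b^o$. □

### A.3. Proof of Proposition 2

Assume $\mathcal D<\infty$. Let $F=M+R$, and let $U$ be the $n\times s$ matrix with columns $B_u\xi$. We apply $\delta$ column by column. Triangularity gives $\delta(U)=M$ and shows that $\Delta_2$ is centered. The matrix $\Delta_1$ is centered by hypothesis. Furthermore,
$$U^\top U=I+\Delta_1,\qquad J:=(DF)U=I+\Delta_1+\Delta_2+(DR)U.$$

**Step 1: Localization.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/200]$ and zero on $[1/100,\infty)$. Define
$$Y=|\Delta_1|^2+|\Delta_2|^2+|DR|^2,\qquad\chi=\psi(Y),\qquad Z=\sqrt Y+|D\Delta_1|+|D\Delta_2|+|D^2R|.$$
By (G4), $EZ^2\le c\mathcal D$. By Markov's inequality, $1-E\chi^2\le200\mathcal D$. On $\{Y\le1/100\}$ we have
$$\|U\|^2\le1.1,\qquad|J-I|\le4\sqrt Y,\qquad\|J^{-1}\|\le2,\qquad|\nabla\chi|\le cZ.$$
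On the same set,
$$|DJ|\le|D\Delta_1|+|D\Delta_2|+\|U\|\,|D^2R|+\Big(\sum_{u,v}|B_v^\top\nabla R_u|^2\Big)^{1/2}\le cZ,$$
where we used $\sum_v\|B_v\|^2\le1$.

Let $W=\chi U(J^{-1}-I)$, extended by zero off this set. It is smooth. The $B_u$ are orthonormal, so $|D(UQ)|=|Q|$ for every constant $s\times s$ matrix $Q$. The product rule therefore gives, on $\{Y\le1/100\}$,
$$|DW|\le|\nabla\chi|\,\|U\|\,|J^{-1}-I|+|J^{-1}-I|+\|U\|\,\|J^{-1}\|^2|DJ|\le cZ.$$
Also $|W|\le cZ$. By (G1), $E|\delta(W)|^2\le c\mathcal D$.

**Step 2: Integration by parts.** Since $\chi UJ^{-1}=\chi U+W$, the product rule for $\delta$ gives
$$\delta(\chi^2UJ^{-1})=\chi^2F+\chi\zeta,\qquad\zeta=\delta(W)-\chi R-(I+J^{-\top})U^\top\nabla\chi.$$
By Step 1, $E|\zeta|^2\le c\mathcal D$. Let $g:\mathbb R^s\to\mathbb R^s$ be smooth with compact support. Apply (G1) to $g_u(F)$ and the $u$th column of $\chi^2UJ^{-1}$, and sum over $u$. Because $(DF)UJ^{-1}=I$, we obtain
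$$E\big[\chi^2\{(\operatorname{div}g)(F)-F^\top g(F)\}\big]=E\{\chi\,g(F)^\top\zeta\}.\tag{A.6}$$

**Step 3: The Hellinger bound.** Define the measure $\nu(B)=E\{\chi^2\mathbf 1(F\in B)\}$. The right side of (A.6) is at most $\|g\|_{L^2(\nu)}(E|\zeta|^2)^{1/2}$ in absolute value. Hence it equals $\int g^\top\varrho\,d\nu$ for some $\varrho$ with $\int|\varrho|^2d\nu\le c\mathcal D$.

Thus the distributional gradient of $\nu$ is the locally finite measure $-(x+\varrho)\nu$. It follows that $\nu$ has a Lebesgue density of locally bounded variation. The gradient is then absolutely continuous, so this density belongs to $W^{1,1}_{\rm loc}$. With $\gamma=N(0,I_s)$ and $f=d\nu/d\gamma$, identity (A.6) becomes $\nabla f=-\varrho f$.

Apply (G2) to $\sqrt{f+\eta}$ and let $\eta\downarrow0$. This gives
$$\Big(\int\sqrt f\,d\gamma\Big)^2\ge\int f\,d\gamma-\frac14\int|\varrho|^2d\nu\ge1-c\mathcal D.$$
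Since $\mathrm{Law}(F)\ge\nu$ and $\int\sqrt f\,d\gamma\le1$, we conclude that $H^2\{\mathrm{Law}(F),\gamma\}\le2-2\int\sqrt f\,d\gamma\le c\mathcal D$. □

### A.4. Proof of Proposition 3

**Step 1: The hypotheses.** Let $\mathbf L$ and $\mathbf E$ stack the $L_j$ and the $E_i$ vertically. By (2.4), $\|\mathbf L\|\le K$. We also have
$$\|\mathbf E\|^2\le K,\qquad E_iE_{i'}^\top=\sigma_{ii'}I_N,\qquad\operatorname{tr}(L_j^\top L_{j'})=N\Gamma_{jj'}.$$
Row $t$ of $E_i$ is supported on the block of $\varepsilon_t$, and row $t$ of $L_j$ on earlier blocks. So every $\bar B_u$, and hence every $B_u$, is strictly lower triangular.

For $u=(i,j)$ and $v=(i',j')$, we have $\operatorname{tr}(\bar B_u^\top\bar B_v)=\sigma_{ii'}\Gamma_{jj'}=\Lambda_{uv}$. The $B_u$ are therefore orthonormal. For a $p\times dp$ matrix $V$ supported on $\mathcal S$,
$$\Big\|\sum_uV_u\bar B_u\Big\|=N^{-1/2}\|\mathbf E^\top(V\otimes I_N)\mathbf L\|\le C|V|/\sqrt N.$$
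Hence $\sum_u\|B_u\|^2\le Cs/N\le1$.

**Step 2: The matrices $\Delta_1$ and $\Delta_2$.** We have
$$|\bar B_u^\top\bar B_v|^2=\frac{\sigma_{ii'}^2|L_j^\top L_{j'}|^2}{N^2}\le\frac{C\sigma_{ii'}^2}N,\qquad|\bar B_u\bar B_v|^2\le\frac{C|L_jE_{i'}^\top|^2}{N^2}.$$
Fix $u$ and sum over $v$. Each $i'$ occurs at most $k$ times. Moreover, $\sum_{i'}\sigma_{ii'}^2\le K^2$ and $\sum_{i'}|L_jE_{i'}^\top|^2=|L_j\mathbf E^\top|^2\le NK^2$. Both sums over $v$ are thus at most $Ck/N$.

Passing from $\bar B$ to $B$ multiplies the corresponding matrices of centered quadratic forms by $\Lambda^{-1/2}$ on both sides. Summing over $u$ and using (G4) gives $E(|\Delta_1|^2+|\Delta_2|^2)\le Cks/N$.

**Step 3: The remainder.** Fix $i$ with $k_i\ge1$, and note that $k_i^2\le ks\le N$. With $\psi$ as in Appendix A.3, write
$$G=\widehat\Gamma_i,\qquad m=N^{-1/2}\sum_tx_{t,S_i}\varepsilon_{ti},\qquad\chi_i=\psi(K^2|G-\Gamma_i|^2).$$
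By Lemma 1, $E|G-\Gamma_i|^2\le Ck_i^2/N$. Hence
$$P(\chi_i\ne1)\le Ck_i^2/N.\tag{A.7}$$

On the support of $\chi_i$, the eigenvalues of $G$ lie in $[1/(2K),2K]$. The following pointwise bounds refer to this set. For constant vectors $w,z$, put $L_w=\sum_{j\in S_i}w_jL_j$, so that $w^\top Gz=N^{-1}(L_w\xi)^\top L_z\xi$. The matrix $L_w$ has $N$ rows, $\|L_w\|\le K|w|$, and $|L_w\xi|^2\le2KN|w|^2$. It follows that
$$|\nabla(w^\top Gz)|+|D^2(w^\top Gz)|\le C|w||z|/\sqrt N.$$
Summing squares over $w$ in an orthonormal basis gives, for every $z$,
$$|(DG)z|^2+|(D^2G)z|^2\le C(k_i/N)|z|^2.\tag{A.8}$$
In particular, $|DG|^2+|D^2G|^2\le Ck_i^2/N\le C$. Hence $|\nabla\chi_i|+|D^2\chi_i|\le C$.

Put $f=G^{-1}m$, $\Theta=G^{-1}-\Gamma_i^{-1}$ and $\rho=f-\Gamma_i^{-1}m=\Theta m$. Differentiating $Gf=m$ gives
$$\partial_l\rho=\Theta\,\partial_lm-G^{-1}(\partial_lG)f,$$
$$\partial_{ll'}\rho=\Theta\,\partial_{ll'}m-G^{-1}\{(\partial_{ll'}G)f+(\partial_lG)\partial_{l'}f+(\partial_{l'}G)\partial_lf\}.$$
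We have $\|\Theta\|\le C\|G-\Gamma_i\|$. By (A.8), $|f|+|Df|\le C(|m|+|Dm|)$. Now apply (A.8) with $z=f$ and with $z=\partial_lf$. The smooth map $\rho_i=\chi_i\rho$, extended by zero, then satisfies
$$|\rho_i|+|D\rho_i|+|D^2\rho_i|\le C\big(\|G-\Gamma_i\|+\sqrt{k_i/N}\big)\big(|m|+|Dm|+|D^2m|\big).$$

By Lemma 1, the first bracket has $L^4$ norm at most $C\sqrt{k_i/N}$. Each coordinate of $m$ is a centered quadratic form with variance at most $K^2$. By (G3) and (G4), the second bracket has $L^4$ norm at most $C\sqrt{k_i}$. Therefore
$$E(|\rho_i|^2+|D\rho_i|^2+|D^2\rho_i|^2)\le Ck_i^2/N.\tag{A.9}$$

Let $R$ be $\Lambda^{-1/2}\Phi$ times the vector that stacks the $\rho_i$. When every $\chi_i$ equals one, $M+R=\sqrt N\Lambda^{-1/2}\Phi(\widehat\beta^{\,o}_{\mathcal S}-\beta_{\mathcal S})$. Sum (A.7) and (A.9) over $i$, and use $\sum_ik_i^2\le ks$. □

## Appendix B: Proof of the main results

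### B.1. Proof of Theorem 1

Since $H^2\le2$, we may assume $ks\le N/C$, and then $k^2\le N$. If two random vectors differ with probability at most $\pi$, their laws satisfy $H^2\le2\pi$. The invertible matrix $\Lambda^{-1/2}\Phi$ maps $N(0,\Sigma_{\mathcal S})$ to $N(0,I_s)$. Part (a) now follows from Propositions 2 and 3 and the triangle inequality. Part (b) follows from (a) and Proposition 1, because $1/N\le ks/N$. □

### B.2. Proof of Theorem 2

The notation introduced in this subsection is local to it.

**Step 1: The family.** Let
$$h=\min(\lfloor k/2\rfloor,\lfloor N^{1/3}\rfloor),\qquad b=\min(\lfloor s/(3h^2)\rfloor,N).$$
Then $h,b\ge1$ and $bh^3\ge c\min(ks,N)$. A *unit* consists of three $h$-dimensional series,
$$u_t=\varepsilon_t^u,\qquad v_t=Au_{t-1}+\varepsilon_t^v,\qquad w_t=B'u_{t-2}+B''v_{t-1}+\varepsilon_t^w,$$
with independent standard Gaussian innovations. Call the unit admissible if $A,B',B''$ have operator norm at most $2$ and all their entries are at least $1/(2\sqrt h)$ in absolute value. Let $\mathcal P_b$ be the family of models made of $b$ independent admissible units, and take $\mathcal P=\mathcal P_b$.

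The autoregressive polynomial has the form $I-\mathcal N(z)$, with $\mathcal N(z)^3=0$ and $\|\mathcal N(z)\|\le4$ for $|z|=1$. It has determinant one, and on the unit circle its singular values lie in $[1/21,5]$. This gives stability and (C1) with $K=441$. The stated bounds on dimension, sparsity and signal are immediate.

Put $b_0=\lceil c_*N/h^3\rceil$, with $c_*\ge1$ a large absolute constant. Steps 2–5 show that over $\mathcal P_{b_0}$ every estimator has worst-case total variation error bounded below by a positive absolute constant. All $o(\cdot)$ terms are uniform in $h\le N^{1/3}$ as $N\to\infty$.

**Step 2: A test statistic.** For an $h\times h$ matrix $A$, let
$$T(A)=\begin{pmatrix}I&0\\A&I\end{pmatrix},\qquad\text{so that}\qquad T(A)T(A')=T(A+A').$$
The regressor $z_t=(u_{t-2}^\top,v_{t-1}^\top)^\top$ has covariance $T(A)T(A)^\top$. Write $B=(B',B'')$. Given estimates $\widetilde A,\widetilde B$ for a unit, define
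$$Y_0=\sqrt N(A-\widetilde A),\qquad W=\sqrt N(B-\widetilde B),\qquad(Y_1,Y_2)=WT(A),$$
$$\varphi=|Y_0|^2+|WT(A+h^{-1/2}Y_0)|^2=|Y_0|^2+|Y_2|^2+|Y_1+h^{-1/2}Y_2Y_0|^2.$$

If the scaled error has law $\mathbb G$, then $Y_0,Y_1,Y_2$ are independent standard Gaussian $h\times h$ matrices, independently across units. In that case $E\varphi=4h^2$. Moreover,
$$|\nabla\varphi|\le c(|Y_0|+|Y_1|+|Y_2|)\{1+h^{-1/2}(\|Y_0\|+\|Y_2\|)\}^2,$$
so (G2) and (G5) give $\operatorname{var}\varphi\le ch^2$.

Let $\bar\varphi$ be the average of $\varphi$ over the $b_0$ units, and let $\theta=h^2\sqrt{h/N}$. Chebyshev's inequality gives, for every value of the parameters,
$$\mathbb G(\bar\varphi\ge4h^2+\theta)\le\frac{ch^2}{b_0\theta^2}\le\frac c{c_*}.\tag{B.1}$$

**Step 3: A prior.** Let $A_0$ be $h^{-1/2}$ times an $h\times h$ submatrix of a Sylvester–Hadamard matrix of order less than $2h$. Its entries are $\pm h^{-1/2}$, and $\|A_0\|\le\sqrt2$. Draw all the matrices $A,B',B''$ independently, each equal to $A_0$ plus a matrix of independent $N\{0,1/(h\log^2N)\}$ entries. There are at most $6c_*N$ entries in total. By Gaussian tail bounds and (G5), all units are admissible with probability $1-o(1)$.

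Given the parameters, the triples $(u_{t-2},v_{t-1},w_t)$ for $t=-1,\dots,N+2$ are independent and identically distributed. They contain all the observations. Let $\mathcal F$ be generated by these triples, for all units, together with the randomization of the estimator.

Given $\mathcal F$, the rows of all the matrices $A$ and $B$ are independent and Gaussian. Put $\eta=\sqrt{h/N}\log N$, and let $G$ be $N^{-1}$ times the sum of the outer products of the $N+4$ standard Gaussian vectors $T(A)^{-1}z_t$. The rows of $\sqrt NA$ and of $\sqrt NB$ have posterior covariances
$$V_A=(G_{11}+\eta^2I)^{-1},\qquad V_B=\{T(A)GT(A)^\top+\eta^2I\}^{-1}.$$
Here numerical subscripts refer to $h\times h$ blocks. Both matrices are $\mathcal F$-measurable, since $T(A)GT(A)^\top=N^{-1}\sum_tz_tz_t^\top$.

**Step 4: The posterior mean of $\varphi$.** Put
$$\bar A=E(A\mid\mathcal F),\qquad\bar Y=\sqrt N(\bar A-\widetilde A),\qquad V=T(\bar A)^\top V_BT(\bar A).$$
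Then $A+h^{-1/2}Y_0=\bar A+\Theta$, where
$$\Theta=h^{-1/2}\bar Y+(h^{-1/2}+N^{-1/2})\sqrt N(A-\bar A).$$
Given $\mathcal F$, the matrix $W$ is independent of $A$. A second moment is at least the corresponding variance, so
$$E\{|WT(\bar A+\Theta)|^2\mid\mathcal F,A\}\ge h\{\operatorname{tr}V+2\operatorname{tr}(V_{12}\Theta)+\operatorname{tr}(V_{22}\Theta\Theta^\top)\}.$$
We also have $E(|Y_0|^2\mid\mathcal F)=|\bar Y|^2+h\operatorname{tr}V_A$, and
$$E(\Theta\mid\mathcal F)=h^{-1/2}\bar Y,\qquad E(\Theta\Theta^\top\mid\mathcal F)\succeq(h^{-1/2}+N^{-1/2})^2(\operatorname{tr}V_A)I.$$
Finally, $|\bar Y|^2+2\sqrt h\operatorname{tr}(V_{12}\bar Y)\ge-h|V_{12}|^2$. Hence, whatever the estimator,
$$E(\varphi\mid\mathcal F)\ge\mu:=h\operatorname{tr}V_A+h\operatorname{tr}V+(1+\sqrt{h/N})^2\operatorname{tr}V_A\operatorname{tr}V_{22}-h|V_{12}|^2.\tag{B.2}$$

With probability $1-o(1)$, every unit satisfies $\|A\|\le2$, $\|G-I\|\le\eta$ and $\|A-\bar A\|\le\eta$. This follows from (G5) and a union bound; for the last inequality we condition on $\mathcal F$. Note that
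$$V^{-1}=T(A-\bar A)\,G\,T(A-\bar A)^\top+\eta^2T(-\bar A)T(-\bar A)^\top.$$
On the above event we therefore have, in operator norm,
$$V_A=2I-G_{11}+O(\eta^2),\qquad V_{ll}=2I-G_{ll}+O(\eta^2)\ \ (l=1,2),\qquad V_{12}=O(\eta).$$
With $t_l=\operatorname{tr}(G_{ll}-I)$, substitution into (B.2) gives
$$\mu=4h^2+2\theta-h(3t_1+2t_2)+O(h^2\eta^2).$$

Here $h^2\eta^2=o(\theta)$. Each $t_l$ has mean $4h/N$ and variance at most $ch/N$, and the units are independent. The average of $h(3t_1+2t_2)$ over the units thus has mean $20h^2/N=o(\theta)$ and standard deviation at most $c\theta/(h\sqrt{b_0})=o(\theta)$. Consequently,
$$P\{E(\bar\varphi\mid\mathcal F)\ge4h^2+\theta\}=1-o(1).\tag{B.3}$$

**Step 5: Separation.** Given $\mathcal F$, the variable $Z=\bar\varphi-E(\bar\varphi\mid\mathcal F)$ is a centered Gaussian polynomial of degree at most four. For any such polynomial, (G3) and Hölder's inequality give
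$$(EZ^2)^{1/2}/81\le E|Z|=2EZ_+\le2\{EZ^2\,P(Z\ge0)\}^{1/2}.$$
Hence $P(Z\ge0\mid\mathcal F)\ge c_0:=162^{-2}$. By (B.3), the prior average of $P(\bar\varphi\ge4h^2+\theta)$ is at least $c_0-o(1)$.

Choose $c_*$ so that the bound in (B.1) is at most $c_0/2$. The prior gives mass $1-o(1)$ to $\mathcal P_{b_0}$. For large $N$, every estimator therefore satisfies
$$\sup_{\mathcal P_{b_0}}H\ge\sup_{\mathcal P_{b_0}}\mathrm{TV}\ge c_0/4.\tag{B.4}$$

**Step 6: From $b_0$ units to $b$ units.** Suppose an estimator has $H^2\le\kappa$ throughout $\mathcal P_b$, and let $m=\lceil b_0/b\rceil$. Given data from $b_0$ units, add $mb-b_0$ simulated admissible units. Apply the estimator independently to $m$ groups of $b$ units, and discard the estimates for the simulated units.

The oracle law is a product over units, so the resulting estimator has $H^2\le m\kappa$ throughout $\mathcal P_{b_0}$. By (B.4) and $b_0\le2c_*N/h^3$,
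$$\kappa\ge\frac{c_0^2}{16m}\ge c\min(1,bh^3/N)\ge c\min(1,ks/N).\qquad\square$$

### B.3. Proof of Theorem 3

Put $\widehat\Phi=(I_p\otimes\widehat\Gamma)^{(\mathcal S)}$ and $\widehat\Lambda=(\widehat\Sigma_e\otimes\widehat\Gamma)^{(\mathcal S)}$. Lemma 1 gives $E|\widehat\Phi-\Phi|^2\le Cks/N$. Let $\mathcal H$ be the event that $\widehat\beta=\widehat\beta^{\,o}$, that this vector has support $\mathcal S$, and that $|\widehat\Phi-\Phi|\le1/(2K)$. By Proposition 1, $P(\mathcal H)\to1$.

Let $\Pi_i$ be the projection of $\mathbb R^N$ onto the span of the regressors in $S_i$, and let $e_i=(\varepsilon_{ti})_{t=1}^N$. Put $g_{ii'}=N^{-1}\sum_tx_{t,S_i}\varepsilon_{ti'}$. On $\mathcal H$,
$$\widehat\sigma_{ii'}=N^{-1}(e_i-\Pi_ie_i)^\top(e_{i'}-\Pi_{i'}e_{i'}),\qquad N^{-1}|\Pi_ie_{i'}|^2\le2K|g_{ii'}|^2.$$
It follows that, on $\mathcal H$,
$$|\widehat\sigma_{ii'}-\sigma_{ii'}|\le|N^{-1}e_i^\top e_{i'}-\sigma_{ii'}|+C(|g_{ii}|^2+|g_{ii'}|^2+|g_{i'i}|^2+|g_{i'i'}|^2).$$
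By Lemma 1, the right side has $L^4$ norm at most $C(N^{-1/2}+k/N)\le CN^{-1/2}$. The entry of $\widehat\Lambda-\Lambda$ indexed by $(i,j)$ and $(i',j')$ is
$$(\widehat\sigma_{ii'}-\sigma_{ii'})\Gamma_{jj'}+(\widehat\sigma_{ii'}-\sigma_{ii'})(\widehat\Gamma-\Gamma)_{jj'}+\sigma_{ii'}(\widehat\Gamma-\Gamma)_{jj'}.$$
Therefore
$$E\big(\mathbf 1_{\mathcal H}|\widehat\Lambda-\Lambda|^2\big)\le\frac CN\sum_{j,j'}r_jr_{j'}\Gamma_{jj'}^2+\frac{Cs^2}{N^2}+\frac CN\sum_{i,i'}k_ik_{i'}\sigma_{ii'}^2\le\frac{C(k+r)s}N.$$

Let $\Omega=\Sigma_{\mathcal S}^{-1/2}\widehat\Phi^{-1}\widehat\Lambda\widehat\Phi^{-1}\Sigma_{\mathcal S}^{-1/2}-I$. The preceding bounds give $|\Omega|^2=O_p\{(k+r)s/N\}$. The squared Hellinger distance is at most the Kullback–Leibler divergence. On $\mathcal H\cap\{|\Omega|\le1/2\}$ we thus have
$$H^2(\widehat{\mathbb G},\mathbb G)\le\tfrac12\{\operatorname{tr}\Omega-\log\det(I+\Omega)\}\le|\Omega|^2.$$
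Theorem 1(b) and the triangle inequality finish the proof. □
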